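# Kalman–Bucy Filtering with Drifting Mobile Sensors: Exact Large-Network Limits and a Sharp Threshold for Straight-Line Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensors drift, the accuracy of a field estimate depends on how they move. We consider a separable Gaussian field with exponential correlation in time, observed by speed-limited sensors whose additive noise is any mixture of white noise, Gauss–Markov bias, flicker noise and random-walk drift. We work in the limit of a large domain, a slowly varying field and many individually weak sensors, at a fixed information budget per unit volume.

For Matérn fields of smoothness $\nu$ in dimension $d\ge2$ with $\nu+d/2\le2$, we determine exactly the limiting least error over all adaptive policies. This range includes the exponential kernel in two and three dimensions. The answer is the Riccati formula of Wang, Agrawal and Panagou, with their scalar sensing parameter replaced by an explicit function of the wavenumber. Full-speed straight runs with random headings attain it.

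The threshold is sharp: whenever $\nu+d/2>2$, there are a budget and a drift for which dense networks do strictly better on thin closed loops. Nevertheless, for every isotropic planar kernel with bounded spectral density, straight runs need at most 21% more sensors than the best policy to reach the same mean error. In the exact range, choosing the number, quality and spatial density of the sensors reduces to a convex program.

## 1 Introduction

A team that monitors a wind or pollution field must choose its hardware before collecting any data. Wang, Agrawal and Panagou [1] gave a closed-form rule for this choice. In their model each sensor has white noise and jumps to a fresh random location at every sample. As the sampling interval vanishes, the covariance follows an averaged Riccati equation, and the network enters it through a single number. They leave motion constraints and non-uniform sampling open.

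For inexpensive instruments, a major source of error is drift [3]. A parked sensor cannot tell a slow change in its own offset from a slow change in the field. A moving sensor shifts the spatial wavenumber $\xi$ to the temporal frequency $\xi\cdot\dot r$, where drift is weaker. Quality and motion therefore cannot be chosen separately, and the design question becomes:

*What is the least error that a given fleet of speed-limited, drifting sensors can reach, and which trajectories reach it?*

We answer it in a limit that parallels that of [1]: each visit to a location is weakly informative, and many visits occur before the field changes. We also take the domain to be large. Drift and motion both survive in this limit.

The difficulty is that no trajectory is best at every wavenumber. We show that the sensitivity of the error to the trajectories is an energy of their chord lengths. For rough Matérn fields, the square root in the Riccati formula makes the potential of this energy a positive mixture of Gaussians. The longest chords, which belong to straight lines, are then optimal.

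The main contributions, all in the limit (4) below, are as follows.

- For Matérn fields with $1\le\nu+d/2\le2$, we find the optimal error over all adaptive policies, allowing mixed fleets and spatially weighted errors (Theorem 5). For uniform weights we also find the optimal clarity. Apart from three special noise types, only asymptotically straight motion minimizes the error (Corollary 6).
- For $d\ge2$ and every $\nu+d/2>2$, we construct a budget and a drift for which straight motion is strictly suboptimal in dense networks (Theorem 8).
- For uniform weights and every isotropic planar kernel with bounded spectral density, straight motion is optimal up to a factor $(1+\sqrt2)/2$ in the number of sensors (Theorem 9).

## 2 Literature Review

Kalman filtering with random measurements goes back to Sinopoli et al. [4] and Gupta et al. [5]. Choe and Han [6] recently gave two-sided covariance bounds for continuous–discrete scheduling. Le Ny, Feron and Dahleh [7] bounded all schedules from below by a convex relaxation, which fast switching attains. Wang et al. [1] solved the averaged Riccati equation for separable fields and expressed the result through clarity, a measure introduced in [2]. These works assume temporally uncorrelated noise. For such noise our converse reduces to a convexity bound of the kind in [7], and it does not depend on the shape of the paths.

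Trajectories for field estimation are usually computed numerically, for example by sampling cycles [8], optimizing observability [9] or learning a policy [10]. Analytical results are available for bandlimited fields. Unnikrishnan and Vetterli [11] showed how temporal filtering on a moving sensor rejects out-of-band noise, and Gröchenig et al. [12] studied trajectories of least density for stable sampling.

Filtering with colored noise along a given path is classical [13]. The idea of scanning in many directions to escape $1/f$ noise is well established in astronomy, where Tegmark [14] compared scan patterns for mapping a static sky. We know of no earlier proof that a pattern is optimal among all speed-limited policies for drifting sensors, nor of a smoothness threshold for such optimality.

Several of our tools are standard. Certifying a design by linearization is due to Kiefer and Wolfowitz [15]. Comparing curves through chord lengths is used for knot energies in [16]. That adaptation does not help in linear Gaussian problems is a basic fact of information-based complexity [17]. Positive Bessel integrals [19] and completely monotone functions related to $1/(x(1+x^2))$ [20] have a long history. The main new step is Lemma 4.

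## 3 Problem Formulation

Let $f$ be a centered Gaussian field on $\mathbb R\times\mathbb R^d$ with covariance
$$e^{-|t-t'|/\ell}\,k_S(x-x'),\qquad k_S(x)=\int e^{i\xi\cdot x}\lambda(\xi)\,\bar d\xi,\qquad \bar d\xi=\frac{d\xi}{(2\pi)^d}.$$
Throughout, $\lambda$ is radial, bounded, integrable and nonzero. The *Matérn* case is
$$\lambda(\xi)=c_0(1+|\xi|^2)^{-p},\qquad p=\nu+d/2,\quad \nu>0.$$
The planar exponential kernel used in [1] has $p=3/2$. The field is to be estimated on $D_L=LD$, where $D$ is bounded and open.

**Sensors.** There are finitely many sensor types $m$, with $N_m$ sensors of type $m$. Sensor $i$, of type $m=m(i)$, follows a $v_m$-Lipschitz path $r_i$ in $\overline{D_L}$, where $v_m>0$. It reports
$$y_i(t)=f(t,r_i(t))+\sigma_m n_i(t),\qquad t\ge0.$$
The $n_i$ are independent of each other and of $f$. They are centered generalized Gaussian processes with nonzero spectral densities
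$$R_m(\omega)=R_m^\infty+\int_{[0,\infty)}\frac{\mu_m(d\gamma)}{\gamma^2+\omega^2},\qquad R_m^\infty\ge0,\quad\mu_m\ge0,\quad R_m(1)<\infty. \tag{1}$$
This class contains white noise, Gauss–Markov biases, $|\omega|^{-\alpha}$ for $0\le\alpha\le2$, and all their sums.

The data at time $t$ are the variables $\int Ay_i$, where $A\in C_c^\infty(0,t)$ and the noise variance $\sigma_m^2\int|\hat A|^2R_m\,d\omega/2\pi$ is finite. For flicker noise and random walks this forces $\int A=0$, so the absolute offset of the sensor is unknown.

**Policies and performance.** A *policy* chooses the next segment of every path at a discrete set of instants, which may be arbitrarily frequent. It may use all past data and independent randomness. We extend paths as constants to $t<0$.

Let $\Pi(t,x)$ be the conditional variance of $f(t,x)$ given the data and paths up to time $t$. For a continuous priority $\varphi\ge0$ on $\overline D$, set
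$$\varepsilon=\limsup_{T\to\infty}\frac1{T|D_L|}\int_0^T\!\!\int_{D_L}\varphi(x/L)\,\mathbb E\,\Pi(t,x)\,dx\,dt, \tag{2}$$
$$\bar q=\liminf_{T\to\infty}\frac1{T|D_L|}\int_0^T\!\!\int_{D_L}\mathbb E\,\frac1{1+\Pi(t,x)}\,dx\,dt. \tag{3}$$
The second quantity is the long-run mean clarity. Let $\varepsilon^*$ be the infimum of (2) and $\bar q^*$ the supremum of (3) over all policies.

**The large-network limit.** We fix $\lambda,D,\varphi,R_m,v_m$ and take any sequence with
$$L,\ \ell,\ N_m,\ \sigma_m\to\infty,\qquad \frac{N_m\ell}{\sigma_m^2|D_L|}\to\theta_m\in(0,\infty). \tag{4}$$
Thus $\theta_m$ is the sensing parameter of [1], measured per unit volume and per correlation time. Unmarked limits are taken along this sequence.

## 4 Closed-Form Limit and Optimal Motion

### 4.1 Closed-Form Upper Bound

A function on $(0,\infty)$ is *completely monotone* (CM) if it is the Laplace transform of a positive measure. It is *complete Bernstein* (CB) if it equals $a+bz+\int_{(0,\infty)}\frac z{z+t}\,\varsigma(dt)$ with $a,b,\varsigma\ge0$. We use three facts from [18, Chs. 1, 3, 6, 7].

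- **(B1)** CM functions are closed under sums, products and pointwise limits. A CM function of a nonzero CB function is CM. CB functions are nondecreasing and concave, and averages of them are CB.
- **(B2)** $R$ has the form (1) exactly when $W(z)=1/R(\sqrt z)$ is a nonzero CB function. In that case $z/W(z)$ is also CB.
- **(B3)** The nonzero CB functions are exactly the functions
$$c\exp\int_0^\infty\Big(\frac t{1+t^2}-\frac1{z+t}\Big)\eta(t)\,dt,\qquad c>0,\quad 0\le\eta\le1.$$
We call $\eta$ the *phase*. The phase of $1+z$ is $\mathbf 1_{t>1}$.

Since $\frac{\omega^2}{\omega^2+\gamma^2}=\int_0^\infty(1-\cos\omega s)\gamma e^{-\gamma s}ds$, every CB function $W$ satisfies
$$\mathcal N_W(h):=\int|\hat h|^2W(\omega^2)\frac{d\omega}{2\pi}=a\|h\|^2+b\|\dot h\|^2+\int_0^\infty\|h(\cdot+s)-h\|^2\Lambda(s)\,ds. \tag{5}$$
Here $\int\min(1,s^2)\Lambda<\infty$. The density $\Lambda$ vanishes if $W$ is affine and is positive everywhere otherwise. We write $W_m$ and $\Lambda_m$ for the objects belonging to $R_m$.

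Let $u$ be uniform on the unit sphere. Define the *gain* of type $m$ and the total information at wavenumber $\xi$ by
$$G_m(\xi)=\mathbb E_u\,W_m\big((v_m\xi\cdot u)^2\big),\qquad g=\sum_m\theta_mG_m.$$
Both are CB functions of $|\xi|^2$. Table 1 gives examples.

**Table 1.** Gains in the plane.

| Noise | $R(\omega)$ | $G(\xi)$ |
|---|---|---|
| White | $1$ | $1$ |
| White plus random walk | $1+\gamma^2/\omega^2$ | $1-\gamma/\sqrt{\gamma^2+v^2\lvert\xi\rvert^2}$ |
| Flicker | $1/\lvert\omega\rvert$ | $2v\lvert\xi\rvert/\pi$ |

Now put
$$\beta=\sqrt{1+2\lambda g},\qquad P(\lambda,g)=\frac{2\lambda}{1+\beta},\qquad w=-\frac{\partial P}{\partial g}=\frac{P^2}{2\beta},\qquad \mathcal E(\theta)=\int P\,\bar d\xi. \tag{6}$$
The function $P$ is the scalar Riccati solution used in [1]. Where $\lambda>0$, it is strictly decreasing and strictly convex in $g$. Also $P\le\lambda$ and $gP=\beta-1$. Hence $\mathcal E$ is continuous, convex and decreasing, and $\mathcal E(c\theta)\ge\mathcal E(\theta)/c$ for $c\ge1$.

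For a general priority, let
$$V(\theta)=\inf\Big\{\frac1{|D|}\int_D\varphi(x)\,\mathcal E(\vartheta(x))\,dx:\ \vartheta_m\ge0,\ \frac1{|D|}\int_D\vartheta_m\le\theta_m\Big\}. \tag{7}$$
By convexity, $V=\mathcal E$ when $\varphi\equiv1$.

A sensor performs *straight runs* in a cube if it starts at a uniform point with a uniform heading, moves at full speed, and reflects specularly at the walls.

**Lemma 1 [Straight Runs].** *Let $Q$ be a fixed cube, and let $n_m$ sensors of type $m$ perform independent straight runs in $LQ$. Suppose that $L,\ell,n_m,\sigma_m\to\infty$ and $n_m\ell/(\sigma_m^2|LQ|)\to\vartheta_m>0$ for each type present. Then the long-run mean of $\mathbb E\Pi$ over $LQ$ has upper limit at most $\mathcal E(\vartheta)$.*

*Proof.* See Appendix A.1.

### 4.2 Lower Bound for All Policies

For a real function $\psi(\tau,y)$ with spatial Fourier transform $\hat\psi$, set
$$\|\psi\|_-^2=\int\frac1{2\lambda}\Big[|\hat\psi(0,\xi)|^2+\int_{-\infty}^0\big(|\partial_\tau\hat\psi|^2+|\hat\psi|^2\big)d\tau\Big]\bar d\xi.$$

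**Lemma 2 [Test Functions].** *Let $\|\psi\|_-<\infty$, and suppose that each function $h_i(t')=\psi\big((t'-t)/\ell,\,r_i(t')-x\big)$ lies in $H^1(\mathbb R)$. Then, under any policy,*
$$\frac{\psi(0,0)^2}{\Pi(t,x)}\le\|\psi\|_-^2+\sum_i\sigma_{m(i)}^{-2}\,\mathcal N_{W_{m(i)}}(h_i).$$

*Proof.* See Appendix A.2.

Suppose that $\psi$ is radial in $y$ and vanishes for $\tau>0$. Define
$$w_\psi(\xi)=\int|\hat\psi(\tau,\xi)|^2d\tau,\qquad C(|y|)=\int w_\psi(\xi)e^{i\xi\cdot y}\,\bar d\xi.$$
The *chord energy* of a sensor $i$ of type $m$ is
$$\Gamma_i(t)=2\int_0^\infty\big[C(|r_i(t+s)-r_i(t)|)-C(v_ms)\big]\Lambda_m(s)\,ds. \tag{8}$$
It vanishes on a full-speed straight line.

**Lemma 3 [Averaged Precision].** *Let the field be Matérn with $p\ge1$. Let $\psi$ be as above, with $\|\psi\|_-<\infty$ and $\psi(0,0)>0$. Then the bracket in (8) is $O(\min(1,s^2))$, uniformly over paths. For every $\delta>0$ there is a constant $S$, independent of the paths and of $L,\ell,N_m,\sigma_m$, such that for $\ell\ge S$, $T>0$ and bounded open $U$,*
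$$\frac1{T|U|}\int_0^T\!\!\int_U\frac1\Pi\le\frac{1+\delta}{\psi(0,0)^2}\Big[\|\psi\|_-^2+\sum_i\frac{\ell}{\sigma_{m(i)}^2T|U|}\int_{I_i}\Big(\int w_\psi G_{m(i)}\,\bar d\xi-\Gamma_i(t)+\delta\Big)dt\Big].$$
*Here $I_i=\{t\in[-S\ell,T+S\ell]:\operatorname{dist}(r_i(t),U)\le S\}$.*

*Proof.* See Appendix A.3.

The test function matched to (6) is $\hat\psi_\theta=Pe^{\beta\tau}\mathbf 1_{\tau\le0}$. Direct integration gives
$$w_{\psi_\theta}=w,\qquad \psi_\theta(0,0)=\mathcal E(\theta),\qquad \|\psi_\theta\|_-^2+\int wg\,\bar d\xi=\mathcal E(\theta). \tag{9}$$
To match Lemma 1, it therefore suffices to show that the chord energy is nonnegative.

**Lemma 4 [Complete Monotonicity].** *Let $\lambda(z)=c_0(1+z)^{-p}$ with $1\le p\le2$, and let $g(z)$ be any CB function. Then the function $w$ in (6) is completely monotone in $z$.*

*Proof.* See Appendix A.4.

**Theorem 5 [Exact Fundamental Limit].** *Let the field be Matérn with $1\le\nu+d/2\le2$. For all noise spectra (1), speeds, budgets and priorities, in the limit (4),*
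$$\varepsilon^*\to V(\theta).$$
*The limit is approached by dividing the domain into cubes and letting the sensors perform independent straight runs in them. In particular, for $\varphi\equiv1$,*
$$\varepsilon^*\to\int\frac{2\lambda(\xi)}{1+\sqrt{1+2\lambda(\xi)\sum_m\theta_mG_m(\xi)}}\,\bar d\xi.$$

*Proof.* Fix $\delta\in(0,1)$. Choose finitely many disjoint open cubes $Q\subset D$ that cover all but a fraction $\delta$ of $D$ and on each of which $\varphi$ varies by at most $\delta$. Both $\Pi$ and $\mathcal E$ are bounded by $k_S(0)$, so the uncovered part contributes $O(\delta)$.

*Upper bound.* Take an allocation $\vartheta$ that is feasible in (7), and let $\vartheta^Q$ be its mean on $Q$. By convexity, replacing $\vartheta$ by these means raises the objective by at most $O(\delta)$. Assign $\lfloor N_m\vartheta_m^Q|Q|/(\theta_m|D|)\rfloor$ sensors of type $m$ to $LQ$ and apply Lemma 1. This gives $\limsup\varepsilon^*\le V(\theta)+O(\delta)$.

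*Sign of the chord energy.* Take $\psi=\psi_\vartheta$ for any vector $\vartheta\ge0$. By Lemma 4,
$$w(\xi)=\int_{(0,\infty)}e^{-a|\xi|^2}\varsigma(da)$$
for a nonzero positive measure $\varsigma$. There is no mass at $a=0$, because $w$ vanishes at infinity. So $C$ is a positive mixture of Gaussians and is strictly decreasing. The speed limit gives $|r_i(t+s)-r_i(t)|\le v_ms$, and hence $\Gamma_i\ge0$ on every path.

*Lower bound.* For a realization of the paths, define the local budgets
$$\vartheta_m^Q=\frac{\ell}{\sigma_m^2T|LQ|}\sum_{m(i)=m}\big|\{t\in[-S\ell,T+S\ell]:r_i(t)\in LQ\}\big|.$$
Whatever the value of $S$, far enough along the sequence and for large $T$ we have
$$\sum_Q|Q|\,\vartheta^Q\le(1+\delta)|D|\,\theta. \tag{10}$$
So all the $\vartheta^Q$ lie in a fixed compact set $\mathcal K$.

Apply Lemma 3 with a tolerance $\delta'$, with $\psi=\psi_\vartheta$ for some $\vartheta\in\mathcal K$, and with $U$ the set of points of $LQ$ at distance more than $S$ from its boundary. Then $|U|/|LQ|\to1$. By (9) and $\Gamma_i\ge0$, the mean of $1/\Pi$ over $[0,T]\times U$ is eventually at most
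$$\frac{(1+\delta')^2}{\mathcal E(\vartheta)^2}\Big[\mathcal E(\vartheta)+\sum_m(\vartheta_m^Q-\vartheta_m)\int wG_m\,\bar d\xi+\delta'\sum_m\vartheta_m^Q\Big].$$
The integrals are finite, since $w\le\lambda^2$, $G_m=O(1+|\xi|^2)$ and $p\ge1$.

This bound is as close as we wish to $1/\mathcal E(\vartheta^Q)$ when $\delta'$ is small and $\vartheta^Q$ is near $\vartheta$. Finitely many such neighborhoods cover $\mathcal K$, so a single $S$ serves for all paths. By Jensen's inequality, the mean of $\Pi$ over $[0,T]\times LQ$ is then at least $\mathcal E(\vartheta^Q)-\delta$.

Summing over the cubes and using (10) gives, for every policy,
$$\varepsilon\ge V((1+\delta)\theta)-O(\delta)\ge\frac{V(\theta)}{1+\delta}-O(\delta).$$
Let $\delta\to0$. ∎

Say that type $m$ is *asymptotically straight* under a sequence of policies if, for each $s>0$, the mean of $v_ms-|r_i(t+s)-r_i(t)|$ tends to zero. The mean is over the sensors of that type, over the randomness and over $t\in[0,T]$, with $\limsup_{T\to\infty}$ taken first.

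**Corollary 6 [Clarity and Rigidity].** *Under the assumptions of Theorem 5 with $\varphi\equiv1$,*
$$\bar q^*\to\frac1{1+\mathcal E(\theta)}.$$
*If a sequence of policies has $\varepsilon\to\mathcal E(\theta)$, then every type with non-affine $W_m$ is asymptotically straight. The affine cases are pure white noise, a single Gauss–Markov process and a pure random walk.*

*Proof.* Let $\bar\Gamma_m$ be the corresponding mean of (8) for $\psi=\psi_\theta$. For any $p\ge1$, Lemma 3 with $U=D_L$ gives
$$\frac1{T|D_L|}\int_0^T\!\!\int_{D_L}\mathbb E\frac1\Pi\le\frac1{\mathcal E(\theta)}-\frac{\sum_m\theta_m\bar\Gamma_m}{\mathcal E(\theta)^2}+o(1), \tag{11}$$
where $T\to\infty$ first. For $p\le2$ we have $\bar\Gamma_m\ge0$. Clarity is a concave increasing function of $1/\Pi$, so (11) gives the upper bound on $\bar q^*$. It is convex in $\Pi$, so $\bar q\ge1/(1+\varepsilon)$ gives the lower bound.

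If $\varepsilon\to\mathcal E(\theta)$, then (11) and Jensen's inequality force $\bar\Gamma_m\to0$. The shortfall $v_ms-|r_i(t+s)-r_i(t)|$ is nondecreasing in $s$. If it exceeds $a>0$ at $s_0$, then
$$\Gamma_i(t)\ge2\int_{s_0}^{s_0+1}[C(v_ms-a)-C(v_ms)]\Lambda_m(s)\,ds>0.$$
So the frequency of this event tends to zero. The shortfall is at most $v_ms_0$, so its mean tends to zero too. ∎

**Remark.** Straight runs are not best at each wavenumber. In the plane, with $W(z)=z/(z+\gamma^2)$ and small $\gamma$, their gain is about $1-\gamma/(v|\xi|)$. On a circle of radius $\varrho$ with $J_0(\varrho|\xi|)=0$, the signal $e^{i\xi\cdot r(t)}$ is periodic with mean zero, so the mean of $W(\omega^2)$ over its spectrum is $1-O(\gamma^2)$. Theorem 5 says that such advantages are always lost at other wavenumbers.

### 4.3 Sharpness of the Smoothness Threshold

In this subsection there is one sensor type, $\varphi\equiv1$, and time is scaled so that $v=1$. The noise is white plus a Gauss–Markov bias:
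$$W(z)=1-\frac{\kappa\gamma^2}{z+\gamma^2},\qquad 0<\kappa<1. \tag{12}$$
For a straight line or a periodic closed path $r$ of unit speed, put
$$K_r(\xi)=\mathbb E\int_0^\infty\gamma e^{-\gamma s}\cos\big(\xi\cdot O(r(t+s)-r(t))\big)\,ds,$$
where $O$ is a uniform orthogonal matrix and $t$ is a uniform phase. For the line, $G=1-\kappa K_r$.

**Lemma 7 [Closed Loops].** *Assume (4), (12) and $N/L^d\to\infty$. For any closed polygon $r$, sensors that circulate on independent, randomly placed copies of $r$ achieve*
$$\limsup\varepsilon\le\int P\big(\lambda,\theta(1-\kappa K_r)\big)\,\bar d\xi.$$

*Proof.* See Appendix A.5.

**Theorem 8 [Sharp Threshold].** *Let the field be Matérn with $d\ge2$ and $\nu+d/2>2$. There are $\theta,\gamma,\kappa$ such that, for the noise (12) and in the limit (4) with $N/L^d\to\infty$,*
$$\limsup\varepsilon^*<\mathcal E(\theta),$$
*whereas every asymptotically straight sequence of policies has $\liminf\varepsilon\ge\mathcal E(\theta)$.*

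*Proof.* For asymptotically straight policies, dominated convergence in (8) gives $\bar\Gamma\to0$. The last claim then follows from (11).

*Step 1: the potential changes sign.* Let $w$ and $C$ correspond to the constant $g\equiv\theta$. All derivatives of $w$ are integrable, so $C$ decays faster than any power. Set
$$c(y)=\int_{\mathbb R}C\big(\sqrt{y^2+t^2}\big)\,dt.$$
We claim that, for small $\theta$, there is a $y_0>0$ with $c(y_0)<0$.

Suppose not, and let $e$ be a unit vector. Then $\zeta\mapsto w(\zeta e)$ is the Fourier transform of a marginal of the nonnegative function $c(|y|)$ on $\mathbb R^{d-1}$. It is therefore a multiple of a characteristic function. A characteristic function that is analytic near $0$ is analytic in a horizontal strip, and the purely imaginary boundary points of that strip are singular [21, Thm. 7.1.1].

By (6), $w(\zeta e)$ is analytic at $\zeta=iy$ for all $|y|<1$. So it is analytic in $|\operatorname{Im}\zeta|<1$. Also by (6),
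$$(2\theta^2w+2)^2=\beta^2+2+\beta^{-2},\qquad \beta^2=1+2\theta c_0(1+\zeta^2)^{-p}.$$
Hence $\beta^2$ has no zero in this strip. But with $a=(2\theta c_0)^{1/p}$, it vanishes at $\zeta=i(1-ae^{i\pi/p})^{1/2}$, where
$$\operatorname{Im}\zeta=1-\tfrac a2\cos(\pi/p)+O(a^2).$$
For $p>2$ and small $\theta$, this point is inside the strip. The claim follows.

*Step 2: a thin loop has lower energy than a line.* Let $r$ be the rectangle with sides $M/\gamma$ and $y_0$. We have
$$\frac1\gamma\int wK_r\,\bar d\xi=\mathbb E_t\int_0^\infty e^{-\gamma s}C(|r(t+s)-r(t)|)\,ds.$$
Let $\gamma\to0$ with $M$ fixed. The inner integral stays bounded, because each side contributes a bounded amount and each lap a discount of at most $e^{-2M}$.

Consider a starting point with a fraction $U\in(0,1)$ of its long side still ahead. In the limit, the contributions are:

- $c(0)/2$ from the initial stretch;
- $c(y_0)e^{-2M(U+n)}$, for $n\ge0$, from the passes along the opposite side;
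- $c(0)e^{-2Mn}$, for $n\ge1$, from the returns to the starting point.

Averaging over $U$ gives the limit
$$\frac{c(0)}2+\frac{c(y_0)}{2M}+\frac{c(0)}{e^{2M}-1}.$$
For the line the limit is $c(0)/2$. Choosing $M$ large and then $\gamma$ small, we obtain $\int wK_{\rm loop}\,\bar d\xi<\int wK_{\rm line}\,\bar d\xi$.

*Step 3: comparison of errors.* For either path, dominated convergence gives, as $\kappa\to0$,
$$\int P\big(\lambda,\theta(1-\kappa K)\big)\bar d\xi=\int P(\lambda,\theta)\,\bar d\xi+\kappa\theta\int wK\,\bar d\xi+o(\kappa).$$
For small $\kappa$ the value for the loop is below the value for the line, which is $\mathcal E(\theta)$. Lemma 7 completes the proof. ∎

### 4.4 Bounds Beyond the Threshold

**Theorem 9 [Arbitrary Isotropic Kernels].** *Let $\lambda$ be any bounded, integrable radial spectral density, and let $\varphi\equiv1$. Put $g^\sharp=\sum_m\theta_mW_m(v_m^2|\xi|^2/d)$. In the limit (4),*
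$$\int P(\lambda,g^\sharp)\,\bar d\xi\le\liminf\varepsilon^*\le\limsup\varepsilon^*\le\mathcal E(\theta).$$
*The two sides agree if $d=1$ or if every $W_m$ is affine. For $d=2$, the left side is at least $\mathcal E\big(\tfrac{1+\sqrt2}2\,\theta\big)$.*

*Proof.* The upper bound follows from Lemma 1 as in Theorem 5.

For the lower bound, form $P,\beta,w$ from $g^\sharp$. For $|\xi|\le n$, let $\hat\psi=Pe^{\beta\tau}$ when $\tau\le0$ and $\hat\psi=Pe^{-n\tau}$ when $\tau>0$. Let $\hat\psi=0$ for $|\xi|>n$. Plancherel's identity in $x$ gives
$$\int_{\mathbb R^d}\mathcal N_W(h_i)\,dx=\int\mathcal N_W(H_\xi)\,\bar d\xi,\qquad H_\xi(t')=\hat\psi\big((t'-t)/\ell,\xi\big)e^{i\xi\cdot r_i(t')}.$$
Concavity of $W$ gives $\mathcal N_W(H)\le\|H\|^2W(\|\dot H\|^2/\|H\|^2)$. Here $\|H_\xi\|^2=\ell(w+P^2/2n)$. The ratio $\|\dot H_\xi\|^2/\|H_\xi\|^2$ is $\beta n/\ell^2$ plus a weighted time average of $(\xi\cdot\dot r_i)^2$, with weights that depend only on $|\xi|$.

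Average over the direction of $\xi$ and use concavity again. By Lemma 2, the mean of $\psi(0,0)^2/\Pi(t,\cdot)$ over $D_L$ is at most
$$\|\psi\|_-^2+\sum_m\frac{N_m\ell}{\sigma_m^2|D_L|}\int_{|\xi|\le n}\Big(w+\frac{P^2}{2n}\Big)W_m\Big(\frac{v_m^2|\xi|^2}d+\frac{\beta n}{\ell^2}\Big)\bar d\xi.$$
By the computation in (9) and the bound $P^2g^\sharp\le2\lambda$, the limit of this expression is at most $\psi(0,0)+k_S(0)/n$. Apply Jensen's inequality and let $n\to\infty$.

If $d=1$ or the $W_m$ are affine, then $g^\sharp=g$. For $d=2$, linearity in $W$ reduces the comparison to $W(z)=z/(z+\gamma^2)$. With $\zeta=\sqrt{1+v^2|\xi|^2/\gamma^2}$, Table 1 gives
$$\frac{W(v^2|\xi|^2/2)}{G(\xi)}=\frac{\zeta(\zeta+1)}{\zeta^2+1}\le\frac{1+\sqrt2}2.\qquad∎$$

For smooth Matérn fields the loss also disappears at high accuracy.

**Proposition 10.** *Let the field be Matérn with $d\ge2$ and $\nu>d/2$, with one sensor type and $\varphi\equiv1$. Then $(\liminf\varepsilon^*)/\mathcal E(\theta)\to1$ as $\theta\to\infty$.*

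*Proof.* Put $I_\delta=\int e^{-\delta|\xi|^2}\sqrt{2\lambda/(G+\delta)}\,\bar d\xi$. Since $G\ge c\min(1,|\xi|^2)$, the integral $I_0$ is finite. By (6), $\mathcal E(\theta)\le I_0/\sqrt\theta$.

For $\delta>0$, take
$$b=\sqrt{2\theta\lambda(G+\delta)},\qquad \hat\psi=e^{-\delta|\xi|^2}\,\frac{2\lambda}b\,e^{b\tau}\mathbf 1_{\tau\le0}.$$
Then $w_\psi$ is proportional to $e^{-2\delta|\xi|^2}\lambda^{1/2}(G+\delta)^{-3/2}$. This is CM in $|\xi|^2$ by (B1), so $\Gamma_i\ge0$. Direct integration gives
$$\psi(0,0)=\frac{I_\delta}{\sqrt\theta},\qquad \|\psi\|_-^2+\theta\int w_\psi G\,\bar d\xi\le\frac{I_\delta}{\sqrt\theta}+O_\delta(1/\theta).$$
Lemma 3 and Jensen's inequality yield $\liminf\varepsilon^*\ge(I_\delta-o(1))/\sqrt\theta$. Finally, $I_\delta\uparrow I_0$ as $\delta\to0$. ∎

## 5 Application to Sensor Network Design

Throughout this section, the assumptions of Theorem 5 hold.

### 5.1 Number and Quality of Sensors

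Let $\varphi\equiv1$, and let $c_m$ be the price of one unit of $\theta_m$. By Corollary 6, the cheapest budget whose limiting clarity reaches $q_{\rm target}$ solves the convex program
$$\min_{\theta\ge0}\ \sum_mc_m\theta_m\quad\text{subject to}\quad\mathcal E(\theta)\le\frac1{q_{\rm target}}-1.$$
The fleet then has $N_m\sim\theta_m\sigma_m^2|D_L|/\ell$ sensors of type $m$. Evaluating $\mathcal E$ takes one radial integral, and no path planning is needed.

With white noise all gains coincide, so buying a single type is always optimal. With drift this fails. If the $G_m$ are linearly independent, then $\mathcal E$ is strictly convex. Every positive vector $\theta$ is then the unique cheapest way to reach the error $\mathcal E(\theta)$ at the prices $c_m=\int wG_m\,\bar d\xi$.

Speed can also replace sensors. Take $k_S(x)=e^{-|x|}$ in the plane and $R=|\omega|^{-\alpha}$ with $0\le\alpha<1$. Then $G=a_\alpha v^\alpha|\xi|^\alpha$, where $a_\alpha$ is the mean of $|\cos|^\alpha$. Rescaling $\xi$ in (6) and using dominated convergence gives, as $\theta\to\infty$,
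$$\mathcal E(\theta)\sim(4\pi a_\alpha\theta v^\alpha)^{-1/(3-\alpha)}\int_0^\infty\frac{2\,dt}{1+\sqrt{1+t^{3-\alpha}}}.$$
The budget needed for a small error $\varepsilon$ is therefore asymptotically proportional to $v^{-\alpha}\varepsilon^{-(3-\alpha)}$.

### 5.2 Non-Uniform Sensor Density

For one sensor type and $\varphi\not\equiv0$, problem (7) is solved by water-filling. The marginal gain $-\mathcal E'(\vartheta)=\int wG\,\bar d\xi$ is continuous and decreases strictly to zero. The optimal density therefore satisfies
$$-\varphi(x)\,\mathcal E'(\vartheta(x))=\mu$$
wherever this equation has a positive solution, and $\vartheta(x)=0$ elsewhere. The multiplier $\mu>0$ is fixed by the budget. By Theorem 5, no time-varying or data-dependent redistribution of the sensors does better in the limit.

## 6 Conclusions

For large networks of weak, drifting sensors in a slowly varying Matérn field with $d\ge2$, full-speed straight runs are optimal for all budgets and all noise spectra (1) exactly when $\nu+d/2\le2$. In the plane this means $\nu\le1$. In that range the Riccati formula of [1], with a wavenumber-dependent sensing parameter, is the exact limit over all adaptive speed-limited policies.

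The results are asymptotic, and we give no convergence rate in (4). Above the threshold we bound the optimum but do not identify it. Finding the optimal paths there remains open, as does the case of a field that changes as fast as the sensors drift.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Ideal weights.* For real functions $A_m(\tau,y,u)$ on $(-\infty,0)\times\mathbb R^d\times S^{d-1}$, put $\bar A=\sum_m\mathbb E_uA_m$ and
$$\mathcal R(A)=\operatorname{Var}\Big[f(0,0)-\iint\bar A(\tau,y)f(\ell\tau,y)\,d\tau\,dy\Big]+\sum_m\frac1{\vartheta_m}\mathbb E_u\iint R_m(v_m\xi\cdot u)|\hat A_m|^2d\tau\,\bar d\xi.$$
This does not depend on $\ell$. Form $P,\beta$ from $\vartheta$ and choose
$$\hat A_m=\vartheta_mW_m\big((v_m\xi\cdot u)^2\big)Pe^{\beta\tau}.$$
Then $\bar A$ has transform $(\beta-1)e^{\beta\tau}$. The two terms of $\mathcal R$ have densities $\lambda/\beta$ and $\lambda(\beta-1)/(\beta(\beta+1))$ in $\xi$. These add up to $P$.

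Restrict $\hat A_m$ to $\{|\xi|\le n,\ |\xi\cdot u|\ge1/n\}$. This multiplies the transform of $\bar A$ by a factor in $[0,1]$ that tends to $1$. By convexity the first density stays below $\lambda$, so $\mathcal R\to\mathcal E(\vartheta)$ as $n\to\infty$.

The restricted weights have the form $A_m=v_mu\cdot\nabla B_m$, with $B_m$ real and $B_m,\nabla B_m\in L^2$. The functional $\mathcal R$ is continuous in this norm, because $\lambda$ is bounded and $\omega^2R_m(\omega)=O(1+\omega^2)$. So for each $\delta>0$ there are smooth $B_m$, supported in $\{-S<\tau<0,\ |y|<S\}$ for some $S$, with $\mathcal R\le\mathcal E(\vartheta)+\delta$.

*The estimator.* Let $t>S\ell$, and let $x\in LQ$ be at distance at least $\sqrt L$ from the walls. The other points form a vanishing fraction of the cube, and $\Pi\le k_S(0)$ there. Let $u_i$ be the heading of sensor $i$ and $\rho_m=n_m/|LQ|$. Set
$$b_i(t')=B_{m(i)}\Big(\frac{t'-t}\ell,\ r_i(t')-x,\ u_i(t')\Big),\qquad \tilde f=\sum_i\frac1{\rho_{m(i)}\ell}\int\dot b_i\,y_i.$$
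Reflections occur outside the support of $b_i$, so $\dot b_i$ is an admissible weight. The error of $\tilde f$ is a sum of three uncorrelated terms: the error of $\mathbb E[\tilde f\mid f]$, the sensor noise, and the fluctuation due to the paths.

*Conditional mean.* At every time, $(r_i,u_i)$ is uniform on $LQ\times S^{d-1}$. So $\mathbb E[\tilde f\mid f]$ is the integral of the shifted field against $\bar A+\ell^{-1}\sum_m\mathbb E_u\partial_\tau B_m$. Its error variance tends to the first term of $\mathcal R$.

*Sensor noise.* Type $m$ contributes
$$n_m\sigma_m^2(\rho_m\ell)^{-2}\,\mathbb E\,\mathcal N_{z/W_m}(b_i),$$
which we expand using (B2) and (5). After division by $\ell/|LQ|$, the expectations of $\|b_i\|^2$ and $\|\dot b_i\|^2$ are $\|B_m\|^2$ and $\|v_mu\cdot\nabla B_m+\ell^{-1}\partial_\tau B_m\|^2$.

With the same normalization, the expectation of $\|b_i(\cdot+s)-b_i\|^2$ is always $O(\min(1,s^2))$. Once $S+v_ms<\sqrt L$, it equals
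$$\|B_m(\cdot+s/\ell,\ \cdot+v_msu,\ u)-B_m\|^2.$$
Since $\sigma_m^2/(\rho_m\ell)\to1/\vartheta_m$, dominated convergence and Plancherel's identity show that the noise variance tends to the second term of $\mathcal R$.

*Path fluctuation.* Let $X$ be the time a sensor spends within distance $S$ of $x$ during $[t-S\ell,t]$. The paths are independent, so type $m$ contributes $O\big(n_m(\rho_m\ell)^{-2}\mathbb EX^2\big)$.

Condition on the sensor being in this ball at a given time; its heading is still uniform. Unfold the reflections, so that the path becomes a ray of length $O(\ell)$ and each reflected cube contains one copy of the ball. The $3^d$ nearest copies contribute $O(1)$ to the expected remaining time in the ball.

For $j\ge2$, the $j$-th shell of cubes contains $O(j^{d-1})$ copies, each hit with probability $O((jL)^{1-d})$. Only $O(\ell/L)$ such shells can be reached. Hence
$$\mathbb EX^2=O\big(\ell L^{-d}(1+\ell L^{-d})\big).$$
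The contribution is $O(1/(\rho_m\ell)+1/n_m)$. This tends to zero, because $\rho_m\ell\sim\vartheta_m\sigma_m^2\to\infty$.

All three estimates are uniform in $(t,x)$, and $\mathbb E\Pi(t,x)$ is at most the error variance of $\tilde f$. Let $\delta\to0$. ∎

### A.2 Proof of Lemma 2

The field and the noises are jointly Gaussian. Given the past, the data collected before the next decision are linear functionals of them, and the choice of these functionals is determined by the past and by independent randomness. By induction, the conditional law stays Gaussian, with the covariance it would have if the realized paths had been fixed in advance [17]. So we may take the paths to be deterministic.

Let $F(t',x')=\psi((t'-t)/\ell,x'-x)$ for $t'\le t$, and continue it by $e^{-(t'-t)/\ell}\psi(0,x'-x)$ for $t'>t$. The norm of $F$ in the reproducing kernel space of $f$ is $\|\psi\|_-$.

Take any linear estimator $\sum_i\int A_iy_i$ with weights supported in $(0,t)$. Its error variance is $e_0^2+\sum_ie_i^2$, where
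$$e_0^2=\operatorname{Var}\Big[f(t,x)-\sum_i\int A_i\,f(\cdot,r_i)\Big],\qquad e_i^2=\sigma_{m(i)}^2\int|\hat A_i|^2R_{m(i)}\frac{d\omega}{2\pi}.$$
The reproducing property and the Cauchy–Schwarz inequality give
$$\Big|\psi(0,0)-\sum_i\int A_ih_i\Big|\le e_0\|\psi\|_-,\qquad \Big|\int A_ih_i\Big|\le e_i\,\sigma_{m(i)}^{-1}\,\mathcal N_{W_{m(i)}}(h_i)^{1/2}.$$
Add these, apply Cauchy–Schwarz once more, and take the infimum over estimators. ∎

### A.3 Proof of Lemma 3

Consider one sensor, with coefficients $a,b,\Lambda$ in (5), and write $\Delta_s=r(t'+s)-r(t')$. With norms in $L^2(\mathbb R^{1+d})$, define
$$\mathcal Q(\psi)=a\|\psi\|^2+\frac{bv^2}d\|\nabla\psi\|^2+\int_0^\infty\|\psi(\cdot,\cdot+\Delta_s)-\psi\|^2\Lambda(s)\,ds.$$
The norm $\|\cdot\|_-$ is equivalent to that of $H^1((-\infty,0);H^p)$, and $p\ge1$. So $\psi\in L^2(\mathbb R;H^1)$, and
$$2\big(C(0)-C(|y|)\big)=\|\psi(\cdot,\cdot+y)-\psi\|^2=O(\min(1,|y|^2)).$$
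This proves the first claim. Comparing with (5) and the definition of $G$, it also gives
$$\mathcal Q(\psi)=\int w_\psi G\,\bar d\xi-\Gamma(t').$$

The seminorm $\mathcal Q^{1/2}$ is bounded by a constant times the $L^2(\mathbb R;H^1)$ norm, uniformly over paths. Approximate $\psi$ in $\|\cdot\|_-$ by functions in $C_c^\infty(\mathbb R^{1+d})$. Average these over rotations, and cut them off on a short interval of positive $\tau$. The approximation then also holds in $L^2(\mathbb R;H^1)$ and at the point $(0,0)$.

By Lemma 2, it is now enough to prove, for radial $\psi\in C_c^\infty$, that
$$\int_0^T\!\!\int_U\mathcal N_W(h)\,dx\,dt\le\ell\int_I\big(\mathcal Q(\psi)+\delta/2\big)\,dt'.$$

Choose $s_0$ with $4\|\psi\|^2\int_{s_0}^\infty\Lambda\le\delta/4$. In (5), bound the lags $s>s_0$ by $4\|h\|^2\int_{s_0}^\infty\Lambda$. If $S$ is large compared with $s_0$, $vs_0$ and the support of $\psi$, then all the resulting integrands vanish unless $t'\in I$.

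For $t'\in I$, enlarge the range of $(t,x)$ to $\mathbb R^{1+d}$. The result is at most $\ell$ times
$$\frac\delta4+a\|\psi\|^2+b\|\ell^{-1}\partial_\tau\psi+\dot r\cdot\nabla\psi\|^2+\int_0^{s_0}\|\psi(\cdot+s/\ell,\cdot+\Delta_s)-\psi\|^2\Lambda(s)\,ds.$$
Removing the time derivative and the time shifts changes this by $O(1/\ell)$, since $\int_0^{s_0}s^2\Lambda<\infty$. Radial symmetry gives $\|\dot r\cdot\nabla\psi\|^2\le v^2\|\nabla\psi\|^2/d$. For large $\ell$, the expression is therefore at most $\mathcal Q(\psi)+\delta/2$. ∎

### A.4 Proof of Lemma 4

If $g\equiv0$, then $w=\lambda^2/2$ is CM. Otherwise, let $\eta$ be the phase of $g$.

*Step 1: factorization.* Put
$$g_1(z)=\exp\Big(-\int_0^1\frac{\eta(t)}{z+t}\,dt\Big),\qquad g_2=\frac g{g_1},\qquad x=(2\lambda g_2)^{-1/2}.$$
By (B3), $g_1$ and $g_2$ are CB. The function $x(z)$ has phase $\frac12(p-\eta)\mathbf 1_{t>1}$, and $(1+z)/x$ has phase $\big(1-\frac12(p-\eta)\big)\mathbf 1_{t>1}$. Both phases lie in $[0,1]$, because $1\le p\le2$. So $x$ is CB and $x/(1+z)$ is CM.

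The CB function $g_1$ increases to $1$ and continues analytically, with real values, across $(-\infty,-1)$. By Stieltjes inversion, its representing measure $\varsigma$ is carried by $(0,1]$. Therefore
$$(1+z)(1-g_1)=\int_{(0,1]}t\Big(1+\frac{1-t}{z+t}\Big)\varsigma(dt)$$
is CM. Multiplying by $x/(1+z)$ shows that $x(1-g_1)$ is CM.

*Step 2: expansion.* For $x,y>0$, write $\varrho=\sqrt{x^2+y}$ and
$$\Phi=\frac1{x\varrho(x+\varrho)^2},\qquad \Phi_1=\frac1{x\varrho(x+\varrho)},\qquad \Phi_2=\frac1{x\varrho^2}.$$
At $y=g_1$ we have $\beta=\varrho/x$, so (6) becomes $w=\Phi(x,g_1)/(2g_2^2)$.

The function $\Phi(x,\cdot)$ is analytic in the disc $|y-1|<1+x^2$, and $0<g_1\le1$. With $\mathcal D=-x^{-1}\partial_y$, Taylor's formula gives
$$w=\frac1{2g_2^2}\sum_{n\ge0}\frac{[x(1-g_1)]^n}{n!}\,(\mathcal D^n\Phi)(x,1). \tag{13}$$
The operator $\mathcal D$ multiplies a monomial $x^{-j}\varrho^{-k}(x+\varrho)^{-l}$ by $\frac12(k\Phi_2+l\Phi_1)$. Hence $\mathcal D^n\Phi$ is $\Phi$ times a polynomial in $\Phi_1,\Phi_2$ with nonnegative coefficients.

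*Step 3: positivity.* At $y=1$, the Laplace transform of the Bessel function $J_n$ is $1/(\varrho(x+\varrho)^n)$. So, as functions of $x$, the three functions $\Phi$, $\Phi_1$ and $\Phi_2$ are the Laplace transforms of
$$\int_0^tJ_2,\qquad \int_0^tJ_1=1-J_0(t),\qquad 1-\cos t.$$
All three are nonnegative. For the first we use Cooke's theorem that $\int_0^tJ_a>0$ for all $t>0$ and $a>-1$ [19].

Thus each $(\mathcal D^n\Phi)(x,1)$ is CM in $x$, and by (B1) it is CM in $z$. The factors $x(1-g_1)$ and $g_2^{-2}$ are also CM. Every term of the convergent series (13) is therefore CM, and so is $w$. ∎

### A.5 Proof of Lemma 7

Let $u=(O,\phi)$ consist of an orthogonal matrix and a phase on the loop, both uniform. The flow
$$T_s(y,O,\phi)=\big(y+O(r(\phi+s)-r(\phi)),\ O,\ \phi+s\big)$$
preserves $dy\,du$, so it acts on $L^2(dy\,du)$ as a unitary group $e^{isH}$. Each sensor follows this flow independently. Its starting point is uniform among the points of $D_L$ farther from the boundary than the diameter of the loop.

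Form $P,\beta,w$ and $\hat\psi=Pe^{\beta\tau}\mathbf 1_{\tau\le0}$ from $g=\theta(1-\kappa K_r)$, and regard $\psi$ as independent of $u$. Define
$$A=\theta\,W(H^2)\psi=\theta\Big(\psi-\frac{\kappa\gamma}2\int_{\mathbb R}e^{-\gamma|s|}\,\psi\circ T_s\,ds\Big).$$
Then $\mathbb E_uA$ has transform $g\hat\psi=(\beta-1)e^{\beta\tau}$, and
$$\frac1\theta\int\langle A,R(H)A\rangle\,d\tau=\int gw\,\bar d\xi.$$
Use this quadratic form as the second term of $\mathcal R$ in A.1. The same two densities appear, so $\mathcal R(A)=\int P\,\bar d\xi$. Both $\lambda$ and $R$ are bounded, so $\mathcal R$ is continuous in $L^2$. At a cost of $\delta$, we may therefore take $A$ smooth and compactly supported in $\{\tau<0\}$.

With $\rho=N/|D_L|$, give sensor $i$ the weight
$$(\rho\ell)^{-1}A\big((t'-t)/\ell,\ r_i(t')-x,\ u_i(t')\big).$$
It is a limit of admissible weights, since $R$ is bounded. For $x$ at distance at least $\sqrt L$ from the boundary, the law of $(r_i,u_i)$ is uniform near $x$, with total density $\rho(1+o(1))$. So the error of the conditional mean converges as in A.1.

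The noise covariance is a Dirac mass plus an integrable exponential. Dominated convergence in the lag shows that the noise variance tends to $\theta^{-1}\int\langle A,R(H)A\rangle\,d\tau$.

Finally, a sensor has nonzero weight with probability $O(1/|D_L|)$, and its weight has $L^1$ norm $O(1/\rho)$. The path fluctuation therefore has variance $O(1/\rho)$, which tends to zero. Let $\delta\to0$. ∎
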